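\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\PL}{PL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}

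\title{\textbf{Generating Complete Rankings from Top-Two Lists over a Large and Diverse Item Set:\\ Sharp Sample Sizes and Minimax Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surveys often record only the first two or three choices of each respondent, whereas simulation calls for complete rankings. We study this gap in the latent preference simplex model of Shi (2026), whose guarantee needs lists of diverging length. We assume bounded utilities, a fixed and known number of preference types, an arbitrary preference law not confined to a hyperplane, and $n\to\infty$ items whose unknown utility profiles fill an open set. We show that top-two lists from $m$ rankers then suffice to generate complete rankings consistently in Kemeny--Wasserstein distance, and we find the necessary and sufficient sample size at every such population. It is $m\gg n$, except on an explicit binomial family, where it is $m\gg n^2$. That family contains the classical mixtures of pure types. With a third choice, $m\gg n$ always suffices. If, in addition, the item features follow a density bounded above and below on a convex body and the preference law has a bounded density, we obtain minimax rates for every fixed list length $L\ge2$. The squared error for the item utilities, up to affine coordinates, is $n/m$ when $n\ll m\le n^3$. The generation error is $\log\log m/\log m$ when $m$ grows as a power of $n$ larger than one. The results are statistical; we do not give a polynomial-time algorithm.
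\end{abstract}

\section{Introduction}

Ranking data guide decisions in marketing, voting, recommendation and the alignment of language models. Their shape is often lopsided, with many respondents, many items and very short lists. Car buyers, for example, are asked which model they bought and which they would have bought otherwise \citep{blp}. A sample can be enlarged by recruiting more people, but each person will rank only a few items.

\citet{shi} recently posed the problem of learning a whole ranking population well enough to generate synthetic rankings of any length. In that model there are $n$ items and $K$ preference types, whose utilities form an unknown matrix $H\in\R^{n\times K}$. Each of $m$ rankers draws a weight vector $\pi$ from an unknown law on the simplex and reports the top $L$ items of a Plackett--Luce (PL) ranking with utilities $H\pi$. Shi's method estimates the weights of every ranker, recovers the vertices from pure rankers, and fits a flow to the estimated weights. Apart from the error of the flow, its guarantee is
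\begin{equation}\label{eq:shi}
O_\PP\Bigl[\sqrt{\Bigl(\frac KL+\frac{Kn}{mL}\Bigr)\log(mnL)}\,\Bigr].
\end{equation}
This requires $L\gg K\log(mn)$, and a larger sample does not reduce the first term.

Two obstacles suggest that long lists may be unavoidable. A short list says little about the person who wrote it. Moreover, for unfavorable items, lists of length $L$ reveal only boundedly many moments of the preference law. The first obstacle concerns individuals, however, and the second concerns special item sets. This leaves the following question open:
\begin{center}
\emph{When the items are many and diverse, how short can the lists be, and how many rankers are needed, to generate the complete rankings of the population?}
\end{center}

\subsection{Learning the population without estimating its members}

We integrate the rankers out. For large $n$, the log-probability of a short list is a sum of item effects plus one unknown convex function evaluated at the sum of the item features. This function is a log-Laplace transform, so it determines the preference law once the features are known. The difficulty is that both the function and its arguments are unknown.

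We take $K$ fixed and known, bounded utilities, a preference law not confined to a hyperplane, and rows of $H$ that fill an open set as $n\to\infty$. No pure rankers are needed. Our results are as follows.
\begin{enumerate}[leftmargin=*]
\item \emph{Two choices suffice, and the sample size has a dichotomy} (Theorem~\ref{thm:threshold}). Consistent generation is possible exactly when $m\gg n$, unless $L=2$ and the population has a certain binomial structure. In that case it is possible exactly when $m\gg n^2$. Binomial populations are resolved by the \emph{order} of the two choices, which carries a signal of relative size $1/n$. Every mixture of $K$ pure types is binomial, and no law with a density is. So continuous heterogeneity needs far fewer top-two lists than a classical mixture does.
\item \emph{The items are learned at the parametric rate} (Theorems~\ref{thm:stability}--\ref{thm:lower}). Under the quantitative conditions of Assumption~\ref{ass:class}, the mean squared error of the item utilities, up to affine coordinates, is $O_\PP(n/m+n^{-2})$. This is minimax optimal for $n\ll m\le n^3$. There is no term $K/L$ and no logarithm, although the nuisance problem is severely ill-posed.
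\item \emph{The minimax generation error is $\log\log m/\log m$} (Theorems~\ref{thm:rates} and~\ref{thm:lower}), for a class of bounded preference densities under the same assumption, when $n^{1+c}\le m\le n^A$. Neither a longer fixed list nor knowledge of $H$ improves this rate.
\end{enumerate}
One choice cannot suffice, because the law of a first choice is also that of a homogeneous population. Unlike \eqref{eq:shi}, our results need diverse items and do not track the dependence on $K$.

\subsection{Related work}

Low-rank ranking methods \citep{negahban,shi} estimate a utility vector for every ranker, so the information supplied by each ranker must grow. For finite PL mixtures, \citet{zhaoxia} show that top-$L$ lists fail to identify some $k$-component mixtures when $L\le2k-2$, and \citet{zhang} prove generic identifiability results for two components. For independent draws from a random distribution, $L$ draws per individual leave a worst-case Wasserstein error of order at least $1/L$ \citep{rabani,li,tian}. \citet{vinayak} give sharp rates for a population of coins. Our results show that diverse items remove this floor even when their features are unobserved.

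With \emph{observed} characteristics, the mixing law of a logit model is nonparametrically identified \citep{fox}; see \citet{bing} for finite softmax mixtures. \citet{conlon} fit finitely many consumer types to second-choice data without characteristics. \citet{chera} learn a correlated Gaussian utility model from best-of-three comparisons. We know of no earlier rate or sample-size threshold for lists of fixed length when both the item utilities and a nonparametric preference law are unknown.

Several of our tools have precedents. Integrating out incidental parameters goes back to \citet{kw}. Our pair kernel appears, with a prescribed isotropic mixing law, in the word model of \citet{arora}. It is well known that pair frequencies leave a finite mixture ambiguous; see \citet{ahk}. The eigenvector argument in Lemma~\ref{lem:rigid} is modeled on the root decomposition for toric automorphisms \citep{demazure}, and \citet{molitor} develops the link between exponential families and toric geometry. The rate $\log\log m/\log m$ and its proof by moment comparison are familiar from Gaussian deconvolution \citep{wuyang}. The stability proof follows the pattern of compactness proofs of Korn's inequality.

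\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. For a family $v=(v_i)_{i\in[n]}$, let $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$. The pairing $\ip\cdot\cdot$ is bilinear, also for complex vectors. The symbols $W_1$ and $\TV$ denote Wasserstein and total variation distance, $\delta_\theta$ is a point mass, and $\lambda^{*L}$ is an $L$-fold convolution. A measure is \emph{nondegenerate} if no affine hyperplane carries it. The integers $K\ge2$ and $L\ge2$ are fixed and $n$ is large. We write $m\gg n$ for $m/n\to\infty$. Positive constants $c,C$ may change between lines and never depend on $m$ or $n$.

\section{Proposed method}

\subsection{The preference simplex in item coordinates}

Put $d=K-1$. Represent $\pi$ by $\theta=(\pi_1,\dots,\pi_d)$, which lies in a simplex $\Theta\subset\R^d$, and write $\bar\theta=(1,\theta)$. Item $i$ has intercept $a_i=H_{iK}$, feature $x_i=(H_{ik}-H_{iK})_{k\le d}$ and profile $z_i=(a_i,x_i)$. Its utility is $q_i(\theta)=\ip{z_i}{\bar\theta}$.

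A \emph{model} $M=(z,\mu)$ consists of $n$ profiles in a fixed closed ball $\BB\subset\R^K$ and a law $\mu$ on $\Theta$. The models form a compact set $\mathfrak M_n$. Let $Z=n^{-1}\sum_ie^{q_i}$ and $w_i=e^{q_i}/Z$. The law of a top-$\ell$ list is $P_M^{(\ell)}=\int\PL_\ell(q(\theta))\,d\mu$, that is,
\begin{equation}\label{eq:pl}
n^\ell P_M^{(\ell)}(i_1,\dots,i_\ell)=\int\prod_{k=1}^\ell\frac{w_{i_k}}{1-n^{-1}\sum_{j<k}w_{i_j}}\,d\mu .
\end{equation}
We observe $m$ independent lists from $P_M^{(L)}$.

We use the loss of \citet{shi}. For a list $R$, set $s_R(i,j)=1$, $-1$ or $0$ according as $i$ is above, below or tied with $j$, where unlisted items are tied at the bottom. Let $W_{1,\tau}$ be the Wasserstein distance for the Kemeny metric
\[
d_\tau(R,R')=\frac1{n(n-1)}\sum_{i<j}|s_R(i,j)-s_{R'}(i,j)|,
\]
and put $\W(M,M')=\max_{\ell\in[n]}W_{1,\tau}(P_M^{(\ell)},P_{M'}^{(\ell)})$.

A \emph{change of coordinates} $T$ acts, for an invertible matrix $A$, by
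\[
(a,x)\mapsto(a+\ip bx+a_0,\;Ax+x_0),\qquad\theta\mapsto A^{-\top}(\theta-b).
\]
It shifts all utilities of a ranker equally, so it preserves every $w_i$ and every ranking law. The transformed model is allowed to leave $\BB$ and $\Theta$. We measure the item error by $\err(z',z)=\inf_T\|Tz'-z\|_n$.

\subsection{Marginal likelihood estimation}

Let $\widetilde M=(\tilde z,\tilde\mu)$ maximize the likelihood of the first $\lceil m/2\rceil$ lists over $\mathfrak M_n$. No parameter is attached to an individual ranker. We compare two models through
\[
\D(M,M')=\text{the root mean square of }\log\bigl(P_{M'}^{(L)}/P_M^{(L)}\bigr)\text{ over all top-$L$ lists}.
\]

To see what the data reveal, consider a \emph{pair} $(\rho,\mu)$ of compactly supported laws on $\R^K$ and $\R^d$. Put $Z(\theta)=\int e^{\ip z{\bar\theta}}d\rho(z)$ and $w_z=e^{\ip z{\bar\theta}}/Z$, and define
\begin{gather*}
\nu_\ell=Z^{-\ell}\mu,\qquad\Lambda_\ell(s)=\log\int e^{\ip s\theta}d\nu_\ell(\theta),\\
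p_\ell(z_1,\dots,z_\ell)=\int\prod_kw_{z_k}\,d\mu=\exp\Bigl\{\sum_ka_k+\Lambda_\ell\Bigl(\sum_kx_k\Bigr)\Bigr\},\\
r(z_1,z_2)=p_3(z_1,z_1,z_2)-p_3(z_1,z_2,z_2).
\end{gather*}
A model defines a pair through the empirical law of its profiles. By \eqref{eq:pl}, uniformly over $\mathfrak M_n$,
\begin{align}
n^LP_M^{(L)}(i_1,\dots,i_L)&=p_L(z_{i_1},\dots,z_{i_L})+O(1/n),\label{eq:sym}\\
n^3\bigl\{P_M^{(2)}(i,j)-P_M^{(2)}(j,i)\bigr\}&=r(z_i,z_j)+O(1/n),\label{eq:anti}
\end{align}
and $c\le p_L\le C$.

\subsection{Using the order of the two choices}

The signal in \eqref{eq:anti} is weak, so we pool it over items with similar fitted profiles. Fix a sequence $(\varphi_k)_{k\ge1}$ that is dense, in the supremum norm, among the antisymmetric continuous functions $\BB^2\to[-1,1]$. For $L=2$, let $P_{\rm emp}$ be the empirical law of the remaining $\lfloor m/2\rfloor$ lists, and set
\[
\mathsf O(M')=n\sum_{k\ge1}2^{-k}\Bigl|\sum_{i\ne j}\bigl\{P_{M'}^{(2)}(i,j)-P_{\rm emp}(i,j)\bigr\}\varphi_k(\tilde z_i,\tilde z_j)\Bigr|.
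\]

\begin{algorithm}[H]
\caption{Ranking generation from short lists}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $m$ top-$L$ lists, the number of types $K$, and the ball $\BB$.
\State \textbf{Marginal likelihood:} compute $\widetilde M$ from the first half of the lists.
\State \textbf{Order correction:} if $L=2$, let $\widehat M$ minimize $\mathsf O(M')$ over $M'\in\mathfrak M_n$ subject to $\D(M',\widetilde M)\le(n/m)^{1/4}$. If $L\ge3$, let $\widehat M=\widetilde M$.
\State \textbf{Output:} independent draws from $P_{\widehat M}^{(\ell)}$, for any requested $\ell\in[n]$.
\end{algorithmic}
\end{algorithm}

Both optima exist by compactness, and ties may be broken arbitrarily.

\section{Theoretical properties}

We write $M_n\to(\rho,\mu)$ if the pairs defined by the models $M_n\in\mathfrak M_n$ converge weakly to $(\rho,\mu)$.

\begin{definition}
A pair $(\rho,\mu)$ is \emph{regular} if $\mu$ is a nondegenerate law on $\Theta$, and $\supp\rho$ has nonempty interior and lies in the interior of $\BB$.
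\end{definition}

\begin{remark}
The condition on $\rho$ holds for profiles drawn independently from a compactly supported density that is positive on some ball, provided $\BB$ is large enough. Some diversity is indispensable. With only two distinct profiles, \eqref{eq:pl} contains at most $2^L$ linear functionals of $\mu$.
\end{remark}

\begin{definition}\label{def:bin}
A finite measure $\nu$ on $\R^d$ is \emph{binomial} if
\[
\nu=\int\sum_{k=0}^{J_0(\xi)}\binom{J_0(\xi)}k\kappa^k\,\delta_{\xi+k\alpha}\;\eta(d\xi),
\]
where $\kappa>0$, $\alpha\in\R^d$, the functions $J_0,J_1$ are affine with $J_0(\cdot+\alpha)=J_0-1$ and $J_1(\cdot+\alpha)=J_1+1$, and $\eta$ is carried by $\{J_1=0,\ J_0\in\{0,1,\dots\}\}$. A pair is \emph{binomial} if its measure $\nu_2$ is.
\end{definition}

\begin{remark}\label{rmk:bin}
In a binomial pair, $\mu$ is carried by finitely many parallel hyperplanes $\{J_1=k\}$. So a law with a nonzero absolutely continuous part is never binomial. A nondegenerate law on the $K$ vertices always is: take $J_0=\pi_2$ and $J_1=\pi_1$, and let $\alpha$ be the edge from the second vertex to the first.
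\end{remark}

We first record what the limiting kernels determine. Primes refer to a second pair, which may be degenerate.

\begin{proposition}[Identification in the limit]\label{prop:id}
Let $(\rho,\mu)$ and $(\rho',\mu')$ be pairs, and let $\gamma$ be a coupling of $\rho$ and $\rho'$. Assume that $\mu$ is nondegenerate, that the $x$-projection of $\supp\rho$ has nonempty interior, and that $p_L=p_L'$ on $(\supp\gamma)^L$. Assume also one of the following:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $L\ge3$;
\item $L=2$ and $(\rho,\mu)$ is not binomial;
\item $L=2$, $\supp\rho$ has nonempty interior, and $r=r'$ on $(\supp\gamma)^2$.
\end{enumerate}
Then some change of coordinates $T$ maps $\mu'$ to $\mu$ and satisfies $Tz'=z$ for all $(z,z')\in\supp\gamma$.
\end{proposition}

Our first main result gives the sample size needed at every regular pair.

\begin{theorem}[Sharp sample size]\label{thm:threshold}
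Let $(\rho,\mu)$ be regular and let $n\to\infty$. Put
\[
m_*=\begin{cases}n^2&\text{if $L=2$ and $(\rho,\mu)$ is binomial},\\ n&\text{otherwise}.\end{cases}
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $m\gg m_*$, then Algorithm~\ref{alg} satisfies $\W(\widehat M,M_n)\to0$ in probability along every sequence $M_n\to(\rho,\mu)$.
\item Let $m=O(m_*)$. For every estimator $\widehat P$ and every weak neighborhood of $(\rho,\mu)$, there is a sequence $M_n$ with
$\limsup_n\E\,W_{1,\tau}(\widehat P,P_{M_n}^{(n)})>0$
that converges to a regular pair in this neighborhood having the same $m_*$.
\end{enumerate}
\end{theorem}

For rates we need a quantitative form of item diversity.

\begin{assumption}\label{ass:class}
The law $\lambda$ is supported on a convex body $\X\subset\R^d$, on which its density is bounded above and below, and $[-1,1]\times\X\subset\BB$. The set $\mathcal M$ is a weakly closed set of nondegenerate laws on $\Theta$. If $L=2$, no member of $\mathcal M$ is carried by finitely many parallel hyperplanes. For a fixed $0<c_0<1/\max(d,2)$, the true model belongs to
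\[
\mathcal C_n=\Bigl\{(z,\mu)\in\mathfrak M_n:\ \mu\in\mathcal M,\ \text{all }x_i\in\X,\ W_1\bigl(n^{-1}\textstyle\sum_i\delta_{x_i},\lambda\bigr)\le n^{-c_0}\Bigr\}.
\]
\end{assumption}

\begin{remark}
One may take for $\mathcal M$ all laws with density at most a given constant, or a single Dirichlet or logistic-normal law. Features drawn independently from $\lambda$ meet the condition with probability tending to one \citep{fg}. The intercepts need only be bounded. Algorithm~\ref{alg} uses neither $\lambda$ nor $\mathcal M$.
\end{remark}

The next theorem is the main technical result. It says that the items depend on the law of a short list in a Lipschitz way, whatever preference law the competing model uses.

\begin{theorem}[Lipschitz stability]\label{thm:stability}
Under Assumption~\ref{ass:class} there are $C,t_0>0$ such that the following holds for all large $n$. Let $M\in\mathcal C_n$ and $M'\in\mathfrak M_n$ satisfy $\D(M,M')\le t_0$. After a change of coordinates in $M'$, all $z_i'$ and $\supp\mu'$ are bounded by $C$, and
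\[
\|z'-z\|_n+\|\Lambda_L'-\Lambda_L\|_{L^2(\lambda^{*L})}\le C\bigl\{\D(M,M')+n^{-1}\bigr\}.
\]
\end{theorem}

\begin{theorem}[Estimation and generation error]\label{thm:rates}
Let Assumption~\ref{ass:class} hold and let $N=\min(n,m/n)\to\infty$. Uniformly over $M=(z,\mu)\in\mathcal C_n$,
\[
\err(\tilde z,z)^2=O_\PP\Bigl(\frac nm+\frac1{n^2}\Bigr),\qquad
\W(\widehat M,M)=O_\PP\Bigl(\frac{\log\log N}{\log N}\Bigr).
\]
For each fixed $\ell$ there is $c>0$ with $\TV(P_{\widehat M}^{(\ell)},P_M^{(\ell)})=O_\PP(N^{-c/\log\log N})$. The last two bounds also hold for $\widetilde M$.
\end{theorem}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let Assumption~\ref{ass:class} hold, and let $\mathcal M$ contain all laws whose density relative to the uniform law on $\Theta$ lies in $[1/2,2]$. Fix $A>1$. There is $c>0$ such that, for large $n$ and $n\le m\le n^A$,
\begin{gather*}
\inf_{\hat z}\sup_{M\in\mathcal C_n}\PP\Bigl\{\err(\hat z,z)^2\ge c\,\frac nm\Bigr\}\ge\frac13,\\
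\inf_{\widehat P}\sup_{M\in\mathcal C_n}\PP\Bigl\{W_{1,\tau}(\widehat P,P_M^{(n)})\ge c\,\frac{\log\log m}{\log m}\Bigr\}\ge\frac13 .
\end{gather*}
The second bound holds even if $z$ is known.
\end{theorem}

\begin{remark}
Thus $\widetilde M$ attains both minimax rates when $n^{1+c}\le m\le n^3$. The slow generation rate is due to fine detail in $\mu$. The law of a list of any fixed length, even one longer than the observed lists, is learned faster than every power of $1/\log N$.
\end{remark}

\section{Discussion}

With many diverse items, the complete rankings of a population can be generated from two choices per ranker, although no individual ranker is learned. For survey design, the second choice makes generation possible. The third lowers the sample size from $n^2$ to $n$ for binomial populations. Any fixed number of further choices changes none of the thresholds or rates above.

The constants in Theorem~\ref{thm:stability} come from compactness and are not explicit. We have not treated growing $K$ or $L$, unbounded utilities, or rates at binomial populations when $L=2$. Whether the same rates can be reached in polynomial time remains open.

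\section*{Data availability}
This work is theoretical and uses no data. All proofs follow.

\appendix
\section*{Supplementary material}

\section{Auxiliary results}

We use four classical facts about polynomials of degree at most $k\ge1$ in $d$ variables \citep{timan,wilhelmsen}. The first three concern a fixed cube.
\begin{enumerate}[label=(P\arabic*),nosep]
\item A function that is holomorphic and bounded by a constant on a fixed complex neighborhood of the cube is within $Ce^{-ck}$ of such a polynomial in $C^1$ norm.
\item A $1$-Lipschitz function is uniformly within $C/k$ of such a polynomial.
\item The absolute values of the coefficients of such a polynomial sum to at most $C^k$ times its $L^2$ norm.
\item On a fixed convex body, such a polynomial $Q$ satisfies $\|\nabla Q\|_\infty\le Ck^2\|Q\|_\infty$.
\end{enumerate}
Fact (P1) applies uniformly to $\Lambda_L$ and, for fixed $\ell$, to the integrand of \eqref{eq:pl}, as long as profiles and supports stay bounded. Indeed, for small imaginary parts all the exponentials involved have real part bounded below.

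For $q\in\R^n$ put $\|q\|_*=\min_t\|q-t\mathbf 1\|_n$. For a complete ranking $R$ put $S_i(R)=n^{-1}\sum_js_R(i,j)$. These Borda scores satisfy
\begin{equation}\label{eq:borda}
\frac1n\sum_i|S_i(R)-S_i(R')|\le2d_\tau(R,R'),\qquad
\E_{\PL_n(q)}S_i=\frac1n\sum_j\tanh\frac{q_i-q_j}2 .
\end{equation}

\begin{lemma}\label{lem:kemeny}
Let $M,M'$ have profiles and supports bounded by a constant, and put $V=W_{1,\tau}(P_M^{(n)},P_{M'}^{(n)})+n^{-1/2}$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\W(M,M')\le C\{\|z-z'\|_n+W_1(\mu,\mu')\}$.
\item Some coupling $(\theta,\theta')$ of $\mu$ and $\mu'$ has $\E\|q(\theta)-q'(\theta')\|_*^2\le CV$.
\item If $z=z'$ and the empirical covariance of the $x_i$ is at least $cI$, then $W_1(\mu,\mu')\le CV$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Realize $\PL_\ell(q)$ by adding independent standard Gumbel variables to the $q_i$ and sorting. The Gumbel density is at most $1$. Change a single $q_i$ by $t$. Each pair containing $i$ reverses with probability at most $|t|$. The top-$\ell$ set changes with probability at most $|t|$, and then only pairs meeting the two exchanged items are affected. Hence $\E d_\tau\le C|t|/n$. Sum over $i$, and then couple $\mu$ and $\mu'$ optimally.

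(b) The statistic $Y(R)=n^{-1}\sum_iS_i(R)(z_i,z_i')\in\R^{2K}$ is $C$-Lipschitz for $d_\tau$. Let $y(q)$ be its mean under $\PL_n(q)$. Resampling one Gumbel variable moves $Y$ by at most $C/n$, so the Efron--Stein inequality gives $\E|Y-y(q)|\le Cn^{-1/2}$. Couple the two rankings optimally, and draw $\theta,\theta'$ from their conditional laws given the respective rankings. With $q=q(\theta)$ and $q'=q'(\theta')$, we get $\E|y(q)-y(q')|\le CV$. Write $q_{ij}=q_i-q_j$. By \eqref{eq:borda},
\[
\ip{y(q)-y(q')}{(\bar\theta,-\bar\theta')}=\frac1{2n^2}\sum_{i,j}\Bigl(\tanh\frac{q_{ij}}2-\tanh\frac{q'_{ij}}2\Bigr)(q_{ij}-q'_{ij})\ge c\|q-q'\|_*^2 ,
\]
which proves (b).

(c) If $z=z'$, the same identity holds with $(\bar\theta-\bar\theta',0)$ in place of $(\bar\theta,-\bar\theta')$. Since $\|q-q'\|_*\ge c|\theta-\theta'|$, it gives $|y(q)-y(q')|\ge c|\theta-\theta'|$.
\end{proof}

We next recall a standard bound for maximum likelihood. Let $\mathcal N(\eps,t)$ be the supremum-norm $\eps$-covering number of $\{\log P_{M'}^{(L)}:M'\in\mathfrak M_n,\ \D(M,M')\le t\}$. Since $n^LP^{(L)}_{M'}$ is bounded above and below, $\D$ is bounded. For the same reason, the Kullback--Leibler divergence and the second moment of the log-likelihood ratio are both comparable to $\D^2$. Theorem~3.4.1 and Lemma~3.4.2 of \citet{vw} therefore give the following implication, uniformly in $M$. If
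\begin{equation}\label{eq:entropy}
\int_0^t\sqrt{1+\log\mathcal N(\eps,t)}\,d\eps\le C\sqrt m\,t_*t\qquad\text{for }t_*\le t\le\sup\D,
\end{equation}
then $\D(\widetilde M,M)=O_\PP(t_*)$.

\begin{lemma}\label{lem:mle}
Uniformly over $M\in\mathfrak M_n$ and $m\ge n$, we have $\D(\widetilde M,M)=O_\PP((n/m)^{1/3})$.
\end{lemma}

\begin{proof}
Consider any set of models with bounded profiles and supports, whose vectors $z\in\R^{nK}$ are covered by $\mathcal N_0$ cubes of side $c\eps$. The log-probabilities are Lipschitz in $z$ for the maximum norm. By (P1) and (P3), they change by at most $\eps/2$ when $\mu$ is replaced by a law whose moments up to degree $C\log(C/\eps)$ differ by at most $(\eps/C)^C$. Discretizing these moments shows that the logarithm of the covering number is at most
\begin{equation}\label{eq:cover}
\log\mathcal N_0+C\log^K(C/\eps).
\end{equation}
For all of $\mathfrak M_n$ this is at most $Cn/\eps$. The integral in \eqref{eq:entropy} is then at most $C\sqrt{nt}$, so we may take $t_*=(n/m)^{1/3}$.
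\end{proof}

\section{Proof of Proposition~\ref{prop:id}}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\nu$ be a finite, compactly supported, nondegenerate measure with log-Laplace transform $\Lambda$, and put $g=(1,\nabla\Lambda)$. Let $f=(f_0,X):U\to\R\times\R^d$ be smooth on an open ball $U\subset\R^d$. Each of the following conditions forces $f$ to be constant:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $L\ge3$ and $\ip{f(y_1)-f(y_2)}{g(y_1+\dots+y_L)}=0$ on $U^L$;
\item $\nu$ is not binomial and $\ip{f(x)-f(y)}{g(x+y)}=0$ on $U^2$;
\item $\ip{f(x)-f(y)}{g(2x+y)}=0$ on $U^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda$ is real analytic, $\nabla\Lambda$ is bounded, and $\nabla^2\Lambda$ is positive definite. So the values of $g$ on any open set span $\R^K$. Varying $y_3$ proves (a). In (b) and (c) it is enough to show that $X$ is constant, because the equation then gives the same for $f_0$.

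For (c), put $x=u+t$ and $y=u-2t$, and expand in $t$. The first two orders give
\[
\ip{\partial_jf(u)}{g(3u)}=0,\qquad\ip{\partial_j\partial_kf(u)}{g(3u)}=0 .
\]
Differentiating the first identity and using the second gives $\nabla^2\Lambda(3u)\,\partial_jX(u)=0$. So $X$ is constant.

For (b), let $\mathcal V$ be the complex vector space of pairs $(f,\tilde f)$ of smooth maps $U\to\mathbb C^K$ with $\ip{f(x)-\tilde f(y)}{g(x+y)}=0$. Choose $y_1,\dots,y_K\in U$ such that the vectors $g(x+y_j)$ form a basis for one $x\in U$. By analyticity they do so for a dense set of $x$. If $\tilde f$ vanishes at all the $y_j$, then $f=0$, and hence $\tilde f=0$. So $\mathcal V$ is finite-dimensional. Applying $\partial_{x_j}-\partial_{y_j}$ to the equation shows that $\mathcal V$ is invariant under the commuting operators
\[
(f,\tilde f)\mapsto(\partial_jf,-\partial_j\tilde f),\qquad j\in[d].
\]

\emph{Step 1: every joint eigenvalue is zero.} An eigenvector with eigenvalue $\alpha\in\mathbb C^d\setminus\{0\}$ has the form $(e^{\ip\alpha x}u,\,e^{-\ip\alpha y}\tilde u)$. Put $h(\theta)=\ip u{\bar\theta}$ and $\tilde h(\theta)=\ip{\tilde u}{\bar\theta}$. By analytic continuation,
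\begin{equation}\label{eq:root}
e^{\ip\alpha s}\int h\,e^{\ip s\theta}d\nu=\int\tilde h\,e^{\ip s\theta}d\nu\qquad(s\in\mathbb C^d).
\end{equation}
Since $\nu$ is nondegenerate, neither side vanishes identically. Choose a real $s_0$ at which they are nonzero.

Suppose that $\operatorname{Im}\alpha\ne0$, and put $s=s_0+it\operatorname{Im}\alpha$. The right side of \eqref{eq:root} becomes the Fourier transform $F(t)$ of a nonzero compactly supported measure on $\R$. Such a transform satisfies $\int\log|F(t)|(1+t^2)^{-1}dt>-\infty$ \citep[Chapter~III]{koosis}. But the left side decays exponentially as $t\to+\infty$, a contradiction.

So $\alpha$ is real. Taking real or imaginary parts, we may assume that $h$ and $\tilde h$ are real and nonzero. Then \eqref{eq:root} says that the translate of $h\nu$ by $\alpha$ is $\tilde h\nu$. Disintegrate $\nu$ over the orbits of translation by $\alpha$. Almost every orbit $\theta_k=\xi+k\alpha$ has finitely many nonzero weights $b_k$. Index them so that the first is $b_0$ and the last is $b_J$. They satisfy
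\[
h(\theta_k)\,b_k=\tilde h(\theta_{k+1})\,b_{k+1}\qquad(k\in\mathbb Z).
\]
In particular $\tilde h(\theta_0)=h(\theta_J)=0$. Let $\sigma$ and $\tilde\sigma$ be the increments of $h$ and $\tilde h$ along $\alpha$. If $\sigma=0$, then $h=0$ $\nu$-almost everywhere, contrary to nondegeneracy. Likewise $\tilde\sigma\ne0$. Put $J_0=-h/\sigma$, $J_1=\tilde h/\tilde\sigma$ and $\kappa=-\sigma/\tilde\sigma$. Then $J_0(\theta_k)=J-k$, $J_1(\theta_k)=k$ and $(k+1)b_{k+1}=\kappa(J-k)b_k$. Hence $b_k=b_0\binom Jk\kappa^k$. Orbits with $J\ge1$ have positive mass by nondegeneracy, so $\kappa>0$. Thus $\nu$ is binomial, contrary to the hypothesis.

\emph{Step 2: polynomial solutions are constant.} By Step 1 the operators are nilpotent. The given $f$ has $(f,f)\in\mathcal V$, so it is a polynomial. By analyticity,
\[
\ip{X(x)-X(s-x)}{\nabla\Lambda(s)}=f_0(s-x)-f_0(x)\qquad(x,s\in\R^d).
\]
Suppose $X$ has degree $k\ge1$, and let $X_j$ denote its homogeneous parts. Each part of the left side that is homogeneous in $x$ is a polynomial in $s$, since this is true of the right side.

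If $k$ is odd, the part of degree $k$ is $2\ip{X_k(x)}{\nabla\Lambda(s)}$. This is a bounded polynomial in $s$, so it is constant. Differentiating in $s$ gives $X_k=0$, a contradiction.

If $k$ is even, fix $x$ and let $A$ be the Jacobian matrix of $X_k$ at $x$. The part of degree $k-1$ is $\ip{As+2X_{k-1}(x)}{\nabla\Lambda(s)}$. This polynomial in $s$ grows at most linearly, so it is affine. Put $E(s)=\Lambda(s)+\Lambda(-s)$. Adding the values at $s$ and $-s$ shows that $\ip{As}{\nabla E(s)}$ is bounded. Hence $|E(e^{tA}s)-E(s)|\le C|t|$ for all $s$. As $R\to\infty$,
\[
E(Rs)/R\longrightarrow\max_{\theta,\theta'\in\supp\nu}\ip s{\theta-\theta'} .
\]
The limit is a norm, and $e^{tA}$ preserves it. The linear isometries of a norm form a compact group, so they preserve an inner product. Its matrix $\Sigma$ does not depend on $x$, and $\Sigma A$ is skew-symmetric. Thus $Y=\Sigma X_k$ satisfies $\partial_iY_j+\partial_jY_i=0$ everywhere. Then $\partial_i\partial_jY_l$ is symmetric in $(i,j)$ and skew in $(j,l)$, so it vanishes. This contradicts $k\ge2$.
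\end{proof}

The following test functions are used here and in Appendix~\ref{app:stab}. Write $\Lambda=\Lambda_L$. For a smooth, compactly supported probability density $\chi$ on $\R^d$, put
\begin{equation}\label{eq:test}
\omega=\prod_{k=2}^L\chi(y_k),\qquad\psi=-\nabla_{y_2}\omega,\qquad\bar\Lambda(x)=\int\Lambda(x+y_2+\dots+y_L)\,\omega .
\end{equation}
Integrals against $\omega$ and $\psi$ are Lebesgue integrals over $(y_2,\dots,y_L)$. We have $\int\psi=0$ and $\int\Lambda(x+y_2+\dots+y_L)\psi=\nabla\bar\Lambda(x)$. Since $\nabla^2\bar\Lambda$ is positive definite, $\nabla\bar\Lambda$ is an analytic diffeomorphism of $\R^d$ onto an open set.

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Call the points $(z,z')$ of $\supp\gamma$ items, and let $S$ be the compact set of their features $x'$.

\emph{Step 1: the features are analytically related.} Take $\chi$ supported in a ball contained in the $x$-projection of $\supp\rho$. For each $y$ in this ball select the lexicographically smallest item with $x=y$; this selection is Borel. In $\log p_L=\log p_L'$, let the first item be arbitrary, use selected items for the others, and integrate against $\psi$. We obtain $\nabla\bar\Lambda(x)=\Psi(x')$ for every item, where $\Psi$ is real analytic on $\R^d$. Hence $x=\Phi(x')$, where $\Phi=(\nabla\bar\Lambda)^{-1}\circ\Psi$ is analytic on an open set containing $S$. Taking all $L$ items equal gives $a-a'=\beta(x')$, with $\beta(u)=\{\Lambda'(Lu)-\Lambda(L\Phi(u))\}/L$. Therefore
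\begin{equation}\label{eq:fe}
\Lambda'\Bigl(\sum_ku_k\Bigr)=\Lambda\Bigl(\sum_k\Phi(u_k)\Bigr)+\sum_k\beta(u_k)\qquad(u_1,\dots,u_L\in S).
\end{equation}

\emph{Step 2: the relation is affine on a ball.} In cases (a) and (b) let $S_0=S$. In case (c) let $S_0$ be the $\sigma$-compact set of features $x'$ that occur with at least two intercepts $a$. In each case $\Phi(S_0)$ contains all regular values of $\Phi$ in some ball. In case (c) this holds because every $x$ in some ball occurs with infinitely many intercepts, while a regular value has finitely many preimages in $S$.

By Sard's theorem, the regular points in $S_0$ have an image of positive measure, so they have positive measure themselves. Choose an open ball $U$ on which $\Phi$ is a diffeomorphism and which meets $S_0$ in positive measure. By analyticity, \eqref{eq:fe} holds on $U^L$. Put $f=(\partial_j\beta,\partial_j\Phi)\circ\Phi^{-1}$ on $\Phi(U)$.

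In cases (a) and (b), apply $\partial_{u_{1j}}-\partial_{u_{2j}}$ to \eqref{eq:fe}. This gives the corresponding equation of Lemma~\ref{lem:rigid}, with $\nu=\nu_L$. In case (c), define
\[
\Gamma(u_1,u_2)=e^{\Lambda_3(2\Phi(u_1)+\Phi(u_2))}-e^{\Lambda_3'(2u_1+u_2)-2\beta(u_1)-\beta(u_2)} .
\]
For two items with $x_k'=u_k$, the identity $r=r'$ reads $e^{a_1}\Gamma(u_1,u_2)=e^{a_2}\Gamma(u_2,u_1)$. If $u_1\in S_0$, it holds for two values of $a_1$, so $\Gamma(u_1,u_2)=0$. By analyticity $\Gamma=0$ on $U^2$. Equate the two exponents and apply $\partial_{u_{1j}}-2\partial_{u_{2j}}$. This gives the equation of Lemma~\ref{lem:rigid}(c), with $\nu=\nu_3$.

In all cases $f$ is locally constant for each $j$. So $\Phi$ and $\beta$ are affine on $U$, and they define a change of coordinates $T$ with $z=Tz'$ whenever $x'\in U$.

\emph{Step 3: all items agree.} Apply $T$ to the second pair. For every $y$ in a set of positive measure there is now an item with $z=z'$ and feature $y$. Hence $\Lambda=\Lambda'$ by analyticity. An arbitrary item then satisfies
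\[
a+\Lambda(x+(L-1)y)=a'+\Lambda(x'+(L-1)y)
\]
for these $y$, and so for all $y$. Since $\nabla\Lambda$ is injective, $x=x'$, and then $a=a'$. Thus $Z=Z'$ and $\nu_L=\nu_L'$, which gives $\mu=\mu'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

\subsection{Sufficiency}

By Lemma~\ref{lem:mle}, with probability tending to one we have $\D(\widetilde M,M_n)\le(n/m)^{1/4}$. On this event $\D(\widehat M,M_n)\le2(n/m)^{1/4}$, and $\mathsf O(\widehat M)\le\mathsf O(M_n)$ if $L=2$. Conditioning on the first half of the sample gives $\E\,\mathsf O(M_n)\le Cn/\sqrt m$.

It therefore suffices to prove $\W(\widehat M,M_n)\to0$ along deterministic sequences of outcomes for which both $\D$-distances tend to zero and, when $m_*=n^2$, so do $\mathsf O(\widehat M)$ and $\mathsf O(M_n)$.

Every subsequence has a further subsequence along which $\tilde\mu$, $\hat\mu$ and the empirical law of $(z_i,\tilde z_i,\hat z_i)$ converge. Call the last limit $\gamma$. The kernels of the three models converge uniformly. By \eqref{eq:sym} and continuity, the limits satisfy $p_L=\tilde p_L=\hat p_L$ on $(\supp\gamma)^L$.

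Suppose that $m_*=n^2$. By \eqref{eq:anti} and antisymmetry, for every $k$,
\begin{equation}\label{eq:pool}
\iint\{r(z_1,z_2)-\hat r(\hat z_1,\hat z_2)\}\,\varphi_k(\tilde z_1,\tilde z_2)\,d\gamma\,d\gamma=0 .
\end{equation}
Take two points of $\supp\gamma$ with the same $\tilde z$ and with true profiles $z$ and $z^*$. Then
\[
\int(w_z-w_{z^*})^2d\mu=p_2(z,z)-2p_2(z,z^*)+p_2(z^*,z^*)=0,
\]
because all three kernel values equal $\tilde p_2(\tilde z,\tilde z)$. The same argument applies to the limit of $\widehat M$. Hence $r-\hat r$ depends only on $(\tilde z_1,\tilde z_2)$. As a function of these variables it is antisymmetric, and it is continuous by compactness. It extends to an antisymmetric continuous function on $\BB^2$, so \eqref{eq:pool} gives $r=\hat r$ on $(\supp\gamma)^2$.

In every case Proposition~\ref{prop:id} now applies. It provides $T$ with $\|T\hat z-z\|_n\to0$ and $W_1(T\hat\mu,\mu_n)\to0$ along the subsequence, where $\mu_n$ is the preference law of $M_n$. Lemma~\ref{lem:kemeny}(a) completes the proof of (i).

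\subsection{Necessity}

We use the lemmas of Assouad, Le Cam and Fano as in \citet[Chapter~2]{tsybakov}. Choose profiles $z_i\in\supp\rho$ whose empirical laws converge to $\rho$.

\emph{The case $m=O(n)$.} Since $\supp\rho$ contains a ball, there are at least $cn$ disjoint pairs $(i,j)$ with $q_i\ge q_j+c$ on $\Theta$. By \eqref{eq:borda}, the expected Borda scores within each pair differ by at least a positive constant. Form a hypercube of models from $(z,\mu)$ by swapping or not swapping the labels in each pair. All these models define the same pair of laws, which converges to $(\rho,\mu)$.

Two adjacent models give equal probability to every sample in which neither swapped item is listed. Such samples have total probability at least $(1-C/n)^m\ge c$. By Assouad's lemma, at some vertex of the hypercube the average absolute error in the expected Borda scores has expectation at least $c$. By \eqref{eq:borda}, so does the error in $W_{1,\tau}$.

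\emph{The binomial case with $L=2$ and $m=O(n^2)$.} Apply Definition~\ref{def:bin} to $\nu=\nu_2$, and put $\zeta=\zeta(z)=\sqrt\kappa\,e^{\ip x\alpha}$. For a small fixed $t>0$, define $z^t$ by
\begin{equation}\label{eq:rot}
\ip{z^t-z}{\bar\theta}=J_0(\theta)\log(\cos t-\zeta\sin t)+J_1(\theta)\log(\cos t+\zeta^{-1}\sin t).
\end{equation}
The right side is affine in $\theta$, so this defines a vector $z^t\in\R^K$. At $\theta=\xi+k\alpha$ we have
\[
\kappa^{k/2}e^{\ip{z^t}{\bar\theta}}=e^{\ip z{\bar\xi}}(\cos t-\zeta\sin t)^{J_0(\xi)-k}(\sin t+\zeta\cos t)^k .
\]
The two bases are the coordinates of the vector $(1,\zeta)$ rotated by the angle $t$. The binomial theorem therefore gives
\begin{equation}\label{eq:inv}
\int e^{\ip{z_i^t+z_j^t}{\bar\theta}}d\nu=\int e^{\ip{z_i+z_j}{\bar\xi}}\{1+\zeta(z_i)\zeta(z_j)\}^{J_0(\xi)}d\eta ,
\end{equation}
which does not depend on $t$.

Let $Z_n^t=n^{-1}\sum_ie^{\ip{z_i^t}{\bar\theta}}$, and let $M_n^t$ have profiles $z_i^t$ and preference law proportional to $(Z_n^t)^2\nu$. Define $M_n^0$ in the same way with $t=0$. Averaging \eqref{eq:inv} over $i,j$ shows that the normalizing constants agree, so the two models have the same kernel $p_2$. By \eqref{eq:sym}, the $\chi^2$ divergence between their top-two laws is $O(n^{-2})$. For $m=O(n^2)$ lists it stays bounded.

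We have $M_n^0\to(\rho,\mu)$. The map $z\mapsto z^t$ tends to the identity in $C^1(\BB)$ as $t\to0$. So, for small $t$, the models $M_n^t$ converge to a regular pair in the given neighborhood. That pair has the same $\nu_2$, so it is binomial.

It remains to separate the complete rankings. For any $\theta,\theta'$, the quantity $\|q^t(\theta)-q^0(\theta')\|_*$ is at least the $\|\cdot\|_n$-distance from \eqref{eq:rot}, evaluated at the items, to the affine functions of $x_i$. This distance converges, uniformly in $\theta$, to the corresponding distance in $L^2(\rho)$. The derivative of \eqref{eq:rot} with respect to $\log\zeta$ is
\[
-\frac{J_0(\theta)\,\zeta\sin t}{\cos t-\zeta\sin t}-\frac{J_1(\theta)\sin t}{\zeta\cos t+\sin t}.
\]
The two poles are distinct, so this is nonconstant unless $J_0(\theta)=J_1(\theta)=0$. As $\supp\rho$ contains a ball, the limiting distance is positive whenever $J_1(\theta)\ne0$. This event has positive $\nu$-measure by nondegeneracy. Lemma~\ref{lem:kemeny}(b) now shows that the $W_{1,\tau}$-distance between the two laws of complete rankings stays bounded below. By Le Cam's lemma, every estimator fails along one of the two sequences.\qed

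\section{Proof of Theorem~\ref{thm:stability}}\label{app:stab}

Suppose the theorem fails. Then for every $j$ there is a counterexample $(M,M')$ with $n\ge j$, $t_0=1/j$ and $C=j$. We suppress the index $j$ and pass to subsequences freely.

\emph{Step 1: normalization.} We may assume that $\mu$, $\mu'$ and the empirical law of $(z_i,z_i')$ converge. The limit of $M$ has feature law $\lambda$, and its preference law lies in $\mathcal M$. If $L=2$, it is not binomial by Remark~\ref{rmk:bin}. By \eqref{eq:sym} and Proposition~\ref{prop:id}, a fixed change of coordinates makes $\|z'-z\|_n\to0$ and gives $\mu$ and $\mu'$ the same limit.

Regress $x_i'$ on $(1,x_i)$. The fitted map $Ax+x_0$ tends to the identity, and we replace $x_i'$ by $A^{-1}(x_i'-x_0)$. Next regress $a_i'-a_i$ on $(1,x_i)$. The fitted function $\ip bx+a_0$ tends to zero, and we subtract $\ip b{x_i'}+a_0$ from $a_i'$. These changes of coordinates preserve boundedness and the limits above. Afterwards,
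\begin{equation}\label{eq:orth}
\sum_i(z_i'-z_i)(1,x_i)^\top=0 .
\end{equation}

Both $\Lambda_L$ and $\Lambda_L'$ converge locally uniformly, with all derivatives, to the same function $\Lambda$. Put
\[
g=(1,\nabla\Lambda),\qquad F=\Lambda_L'-\Lambda_L,\qquad t=\|z'-z\|_n+\|F\|_{L^2(\lambda^{*L})}.
\]
The boundedness assertions of the theorem hold for large $j$, so the inequality must fail. Hence $\D(M,M')+1/n=o(t)$.

\emph{Step 2: a bound on $F$.} By (P1), $F$ is within $1/n$ in $C^1(L\X)$ of a polynomial $Q$ of degree at most $k=\lceil C\log n\rceil$. By (P4), $|Q|$ is at least half its maximum over $L\X$ at all points of $L\X$ within distance $ck^{-2}$ of a maximizer $s_0$. This set has $\lambda^{*L}$-measure at least $ck^{-2dL}$, as one sees by placing all $L$ summands near $s_0/L$. Applying (P4) again,
\begin{equation}\label{eq:c1}
\|F\|_{C^1(L\X)}\le C(\log n)^{dL+2}\,t .
\end{equation}

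\emph{Step 3: an equation on $\X^L$.} For every tuple in $[n]^L$,
\begin{equation}\label{eq:diff}
\log p_L'-\log p_L=\sum_k\ip{z_{i_k}'-z_{i_k}}G+F\Bigl(\sum_kx_{i_k}\Bigr),
\end{equation}
where $G=\bigl(1,\int_0^1\nabla\Lambda_L'(\sum_kx_{i_k}^u)\,du\bigr)$ and $x_i^u=(1-u)x_i+ux_i'$. Over tuples with distinct entries, the root mean square of \eqref{eq:diff} is $o(t)$ by \eqref{eq:sym}. Among the tuples with any one entry prescribed, a fraction $O(1/n)$ have a repeated entry. So tuples with repetitions contribute at most $Cn^{-1}(\|z'-z\|_n^2+\sup_{L\X}F^2)$ to the mean square. This is $o(t^2)$ by \eqref{eq:c1}.

Since $\lambda$ has a density, optimal transport gives a map $\iota:\X\to[n]$ that sends $\lambda$ to the uniform law and satisfies $\int|x_{\iota(y)}-y|^2d\lambda\le Cn^{-c_0}$. Set $i_k=\iota(y_k)$ and $s=\sum_ky_k$. By \eqref{eq:c1}, replacing $F(\sum_kx_{i_k})$ by $F(s)$ costs $o(t)$ in $L^2$. Define
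\[
e(y)=(e_0(y),v(y))=(z'_{\iota(y)}-z_{\iota(y)})/t,\qquad\mathsf F=F/t .
\]
Then $\|e\|_{L^2(\lambda)}+\|\mathsf F\|_{L^2(\lambda^{*L})}=1$, and
\begin{equation}\label{eq:lin}
\sum_k\ip{e(y_k)}G+\mathsf F(s)\longrightarrow0\quad\text{in }L^2(\X^L).
\end{equation}
Here $G$ is uniformly bounded and $G\to g(s)$ in $L^2(\X^L)$. We will show that $e$ and $\mathsf F$ tend to zero in norm, which is a contradiction.

Take $\chi$ in \eqref{eq:test} supported in the interior of $\X$. When $y_1\in\X$ and $y_2,\dots,y_L\in\supp\chi$, the sum $s$ stays in a compact subset of the interior of $L\X$. The density of $\lambda^{*L}$ is bounded below on this subset. Hence $\int\mathsf F(s)\psi$ and $\int\mathsf F(s)\omega$ are bounded linear functionals of $\mathsf F\in L^2(\lambda^{*L})$, uniformly in $y_1$. They are smooth in $y_1$, being convolutions with smooth kernels.

\emph{Step 4: the weak limits vanish.} Let $e^*=(e_0^*,v^*)$ and $\mathsf F^*$ be weak limits. We have $\ip{e(y_k)}{G-g(s)}\to0$ in $L^1$, so
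\[
\sum_k\ip{e^*(y_k)}{g(s)}+\mathsf F^*(s)=0\quad\text{almost everywhere}.
\]
Integrating against $\psi$ expresses $\nabla^2\bar\Lambda(y_1)v^*(y_1)$ as a smooth function of $y_1$. So $v^*$ has a smooth version in the interior of $\X$. Integrating against $\omega$ gives the same for $e_0^*$.

The sum over $k$ is now smooth and equals a function of $s$ almost everywhere. It is therefore annihilated by $\partial_{y_{1j}}-\partial_{y_{2j}}$, which gives
\[
\ip{\partial_je^*(y_1)-\partial_je^*(y_2)}{g(s)}=0 .
\]
By Lemma~\ref{lem:rigid}(a) or (b), each $\partial_je^*$ is locally constant, so $e^*$ is affine. By \eqref{eq:orth}, $e^*$ is orthogonal in $L^2(\lambda)$ to all affine functions. Hence $e^*=0$, and then $\mathsf F^*=0$.

\emph{Step 5: the convergence is strong.} Integrate \eqref{eq:lin} against $\psi$, and regard the result as a function of $y_1$. By Step 4, the term $\int\mathsf F(s)\psi$ and the terms $\int\ip{e(y_k)}{g(s)}\psi$ with $k\ge2$ tend to zero pointwise. They are uniformly bounded, so they tend to zero in $L^2(\X)$. For $k\ge2$, the Cauchy--Schwarz inequality in $(y_2,\dots,y_L)$ gives
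\[
\Bigl\|\int\ip{e(y_k)}{G-g(s)}\psi\Bigr\|_{L^2(\X)}\le C\|e\|_{L^2}\|G-g\|_{L^2}\longrightarrow0 .
\]

Since $\int\psi=0$, the term with $k=1$ is a matrix times $v(y_1)$. In this matrix, replace $\Lambda_L'$ by $\Lambda$, and replace $x^u_{\iota(y_k)}$ by $y_k$ for $k\ge2$. The error is $o(1)$ uniformly in $y_1$, and the matrix becomes
\[
\int_0^1\nabla^2\bar\Lambda\bigl(x^u_{\iota(y_1)}\bigr)\,du\succeq cI .
\]
This lower bound uses only the boundedness of the features, so it also holds at items with a large error. Hence $v\to0$ in $L^2$. The same estimates with $\omega$ in place of $\psi$ give $e_0\to0$ in $L^2$. Finally \eqref{eq:lin} gives $\mathsf F\to0$ in $L^2(\lambda^{*L})$, the desired contradiction.\qed

\section{Proof of Theorem~\ref{thm:rates}}

\emph{Items.} Let $t_*=\sqrt{n/m}+1/n$ and $t_*\le t\le t_0$. By Theorem~\ref{thm:stability}, every $M'$ with $\D(M,M')\le t$ has a bounded version whose profile vector lies in the Euclidean ball of radius $Ct\sqrt n$ about $z$ in $\R^{nK}$. For $\eps\le t$, comparing volumes shows that this ball meets at most $(Ct/\eps)^{nK}$ cubes of a grid of side $c\eps$. By \eqref{eq:cover}, the integral in \eqref{eq:entropy} is at most
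\[
Ct\bigl\{\sqrt n+\log^{K/2}(C/t)\bigr\}\le Ct\sqrt n,
\]
since $t\ge1/n$. For $t>t_0$, the global bound $C\sqrt{nt}$ is also at most $Ct\sqrt n$. Hence $\D(\widetilde M,M)=O_\PP(t_*)$. A second application of Theorem~\ref{thm:stability} gives $\err(\tilde z,z)=O_\PP(t_*)$.

\emph{Population.} Let $M'$ be $\widetilde M$ or $\widehat M$, and put $\eps=3N^{-1/4}$. With probability tending to one, $\D(M,M')+1/n\le\eps$. On this event we work in the coordinates of Theorem~\ref{thm:stability}. Fix an interior point $s_0$ of $L\X$, and put $\sigma=e^{\ip{s_0}\theta}(\nu_L'-\nu_L)$. This signed measure has bounded variation and is supported in a fixed cube. Its Laplace transform has $L^2$ norm at most $C\eps$ on a fixed small cube about the origin.

Let $k$ be the largest integer with $(2k)!\le1/\eps$, so that $k\asymp\log N/\log\log N$. The Taylor polynomial of degree $2k$ of the Laplace transform has $L^2$ norm at most $C^k/(2k)!$ on the small cube. By (P3), each moment of $\sigma$ of degree at most $k$ is bounded by $C^kk!/(2k)!\le C^k/k!$. By (P3) again,
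\begin{equation}\label{eq:mom}
\Bigl|\int Q\,d\sigma\Bigr|\le\frac{C^k}{k!}\|Q\|_\infty\qquad(\deg Q\le k),
\end{equation}
with the norm taken over the cube supporting $\sigma$. On that cube, $|Z'-Z|\le C\|z'-z\|_n\le C\eps$. So for every function $h$ bounded by a constant,
\[
\int h\,d(\mu'-\mu)=\int h\,Z^Le^{-\ip{s_0}\theta}\,d\sigma+O(\eps).
\]

Taking $h$ to be $1$-Lipschitz, (P2) and \eqref{eq:mom} give $W_1(\mu,\mu')\le C/k$. Then $\W(M,M')\le C/k$ by Lemma~\ref{lem:kemeny}(a).

Now fix $\ell$ and take $h$ to be the integrand of \eqref{eq:pl} for the profiles $z$. By (P1) and \eqref{eq:mom}, replacing $\mu$ by $\mu'$ changes the top-$\ell$ law by at most $Ce^{-ck}$ in total variation. Replacing $z$ by $z'$ changes the integrand by at most $C(\sum_j|z'_{i_j}-z_{i_j}|+\|z'-z\|_n)$, which contributes $O(\eps)$ to the total variation. This proves the last bound.\qed

\section{Proof of Theorem~\ref{thm:lower}}

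Fix features $x_i$ that satisfy Assumption~\ref{ass:class}, and let $\mu_0$ be the uniform law on $\Theta$.

\emph{Items.} Let $V\subset\R^n$ be spanned by $\mathbf 1$ and the $d$ coordinate vectors of $(x_i)_i$. The Gilbert--Varshamov bound gives $e^{n/8}$ sign vectors at mutual $\|\cdot\|_n$-distance at least $1$. Their projections on $V$ lie in a unit ball of dimension $K$, so a fixed fraction of them have projections within $1/2$ of each other. Keep these vectors. Any two of them, $u$ and $u'$, have $u-u'$ at distance at least $1/2$ from $V$.

To each $u$ attach the model with intercepts $\eps u_i$ and law $\mu_0$, where $\eps=c\sqrt{n/m}\le1$. The log-likelihood ratios of a single list are $O(\eps)$. So the Kullback--Leibler divergences between the samples are at most $Cm\eps^2$. For small $c$, Fano's lemma shows that every rule misidentifies some $u$ with probability at least $1/3$.

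Suppose that $\hat z$ has error less than $t$ for both $u$ and $u'$. Let $\widehat V$ be spanned by $\mathbf 1$ and the coordinate vectors of $(\hat x_i)_i$, so that $\dim\widehat V\le K$. The $K$ generators of $V$ and the vector $u-u'$ all lie within $2t/\eps$ of $\widehat V$. The Gram matrix of these $K+1$ vectors is at least $cI$, so $t\ge c\eps$. Thus an error below a small multiple of $\eps$ identifies $u$, which proves the first bound.

\emph{Population.} Take all intercepts zero. Fix a cube inside $\Theta$, and let $u\in[-1,1]$ be its rescaled first coordinate. Put $g_k=\sin((k+1)\arccos u)$ on the cube and $g_k=0$ elsewhere. By the orthogonality of the Chebyshev polynomials of the second kind, $g_k$ is orthogonal in $L^2(\mu_0)$ to all polynomials of degree less than $k$. Hence
\begin{equation}\label{eq:cheb}
\Bigl|\int e^{\ip s\theta}g_k\,d\mu_0\Bigr|\le C^k/k!
\end{equation}
for $s$ in any fixed ball.

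Let $R=L+\lceil A\rceil$. Expand the denominators in \eqref{eq:pl} with $\ell=L$. Up to $O(n^{-A})$, the integrand is a polynomial in $w_{i_1},\dots,w_{i_L}$ with bounded coefficients and degree at most $R$. After multiplication by $Z^R$, this polynomial becomes a linear combination of exponentials $e^{\ip s\theta}$, with bounded $s$ and bounded sum of absolute coefficients. The function $Z^R$ itself has the same form.

Choose the least $k$ for which the right side of \eqref{eq:cheb} is at most $1/m$, so that $k\asymp\log m/\log\log m$. Let $\mu_1$ be proportional to $(1+cZ^Rg_k)\mu_0$. Its normalizing constant is $1+O(1/m)$, and $\mu_1\in\mathcal M$ for small $c$. The top-$L$ probabilities under $\mu_0$ and $\mu_1$ have ratio $1+O(1/m)$. So the $\chi^2$ divergence between the two laws of the sample is $O(1/m)$.

Fix a nonzero smooth function $h\ge0$ supported in the interior of the cube. The function $g_kh/k$ is $C$-Lipschitz, and $\int g_k^2h\,d\mu_0\to\frac12\int h\,d\mu_0$. Testing against it gives $W_1(\mu_0,\mu_1)\ge c/k$. By Lemma~\ref{lem:kemeny}(c), the two laws of complete rankings are at distance at least $c/k-n^{-1/2}$. This is of order $1/k$ because $m\le n^A$. Le Cam's lemma gives the second bound. The two models share $z$, so the bound holds when $z$ is known.\qed

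\end{document}
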